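# LOCAL DEPENDENCE AND EXACT IDENTIFIABILITY IN NEURAL FEATURE SUPERPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Must superposed features be independent for their directions to be identified? In dimension $d$, the fourth cumulant generically identifies about $d^3/24$ independent features. We show that asymptotically as many can be identified under local dependence. The latent cross-cumulants may follow any unknown pattern in which each feature interacts with $o(d^{1/10})$ others. They need not be small, and the features need not be uncorrelated, mean independent, or sign symmetric. For almost every model of this kind, every other such model with the same fourth cumulant and no more parameters arises from a linear change of the latent variables. Superposition therefore adds no ambiguity to that of the square model. For patterns generated by overlapping groups of features, every feature whose neighborhood in the dependence graph is not contained in another's is identified exactly. This criterion is also necessary for clique patterns, and the constant $1/24$ is optimal.

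## 1 INTRODUCTION

Features that occur together are dependent, whereas the sharp uniqueness theorems for cumulants assume independence. Write $D=\binom{d+3}{4}$. The main identification theorem of Anonymous (2027, Theorem 3.9) states that the fourth cumulant determines $K$ independent features under a Kruskal condition, or generically when $K<D/d$ and $(d,K)\ne(4,8)$. The generic clause rests on Chiantini et al. (2017) and already reaches the parameter count. Its remaining restriction is independence. For dependent features, the same paper bounds the estimation error by sampling noise plus a cross-cumulant bias that does not decrease with the sample size (Theorem G.8).

This paper replaces independence by locality and keeps exact identification. A linear change of the latent variables can always be absorbed into the dictionary, even when the dictionary is square. We prove that, generically and up to a $1-o(1)$ fraction of the generic rank, these changes are the only ambiguity. An identification question about $K$ directions in dimension $d\approx(24K)^{1/3}$ thus reduces to the same question in dimension $K$.

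There are three contributions. First, Theorem 3.4 proves this reduction for every local pattern of cross-cumulants. Neither the pattern nor the number of features has to be known. Second, Theorem 3.5 gives a graph criterion for identifying individual features, and Proposition 3.6 gives the corresponding obstructions. Third, Corollary 3.7 recovers the pattern and estimates the dictionary at rate $n^{-1/2}$, with no dependence bias.

**Appendix map.** Section A fixes notation, section B outlines the argument, and section C constructs source families. Section D proves four lemmas. Section E contains the identification proofs and section F the finite-sample proof.

## 2 RELATED WORK

**Feature superposition and dictionary learning.** We use the linear superposition model of Elhage et al. (2022), as formulated by Anonymous (2027). Barak et al. (2015) and Anandkumar et al. (2015a) allow dependent coefficients by bounding their cross-moments, and obtain approximate recovery. Anandkumar et al. (2015b) prove uniqueness of overcomplete Tucker decompositions with a sparse factor matrix. In our setting the factor is dense and the core is sparse.

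**Dependent component analysis.** Mesters and Zwiernik (2024) identify a mixing matrix from zeros in a cumulant tensor. Ribot et al. (2025) extend this to pairwise mean independent sources. Both papers assume invertible mixing and uncorrelated sources. Wang and Seigal (2026) treat overcomplete mixing with independent sources. The neighborhood preorder in our criterion, and its connection with the linear symmetries of a sparsity pattern, come from Draisma et al. (2013) on Gaussian graphical models.

**Cumulants and tensor identifiability.** Comparing decompositions through a common tangent space goes back to Terracini; see Chiantini and Ciliberto (2002) and Chiantini et al. (2017). Blomenhofer and Casarotti (2023), combined with Massarenti and Mella (2024), obtain asymptotically sharp results for sums of independently chosen points of an invariant variety. That is the natural setting for disjoint independent blocks. With overlapping dependence the summands share their vectors, so the model is not a secant variety. Our resampling of one vector at a time is inspired by the stationarity argument of Blomenhofer and Casarotti, which they trace to Ådlandsvik and Nenashev. We know of no earlier exact fourth-cumulant identification theorem for general overlapping patterns with $K$ of order $d^3$.

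## 3 LOCAL DEPENDENCE AND FEATURE IDENTIFIABILITY

### 3.1 Model and Dependence Patterns

Let $W=[w_1|\cdots|w_K]\in\mathbb R^{d\times K}$ have unit columns. The observation is

$$h=W\phi+\xi,$$

where $\phi$ has finite fourth moments and $\xi$ is Gaussian and independent of $\phi$. The *core* is the quartic form $f(x)=\mathrm{cum}_4\langle x,\phi\rangle$. Cumulants add over independent variables, and $\xi$ has no fourth cumulant. Hence

$$F(u):=\mathrm{cum}_4\langle u,h\rangle=f(W^\top u).\tag{1}$$

A *pattern* $H$ is a set of degree-four monomials in $x_1,\dots,x_K$ that contains every $x_k^4$. Its real and complex spans are $\mathbb R^H$ and $\mathbb C^H$. Its *dependence graph* joins $j\ne k$ when $x_jx_k$ divides a monomial of $H$. Let $N[k]$ consist of $k$ and its neighbors. The *width* of $H$ is $\max_k|N[k]|$. Independent features have the diagonal pattern $\{x_k^4\}$, of width one.

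Fix an integer $\Delta\ge1$ and a number $0<\varepsilon<1$.

**Assumption 3.1 (Dimension).** We have $d\ge C_0\Delta^{10}\varepsilon^{-3}$, where $C_0$ is a sufficiently large absolute constant.

**Assumption 3.2 (Local dependence).** The core lies in $\mathbb R^H$ for an *admissible* pattern $H$. This means that $H$ has width at most $\Delta$ and

$$K\le(1-\varepsilon)\,\frac1d\binom{d+3}{4}.\tag{2}$$

All monomial types are allowed, including $x_j^3x_k$ and $x_ix_jx_kx_l$. When $\Delta=o(d^{1/10})$ we may take $\varepsilon=o(1)$.

### 3.2 Identifiability from Activation Distributions

For invertible $A$, the dictionary $WA^\top$ and the latent vector $A^{-\top}\phi$ produce the same observation. The new core is $f\circ A^{-1}$. We discount this freedom when counting parameters.

**Definition 3.3 (Effective parameter count).** Let $\kappa(H)$ be the dimension of

$$\mathcal A(f)=\{A\in GL_K(\mathbb C): f\circ A^{-1}\in\mathbb C^H\}$$

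for generic $f\in\mathbb C^H$. Set $p(H)=Kd+|H|-\kappa(H)$.

The number $\kappa(H)$ does not depend on $d$, and diagonal matrices give $\kappa(H)\ge K$. The diagonal pattern has $p(H)=Kd$. Comparing models by $p$ therefore extends the usual comparison by tensor rank.

**Theorem 3.4 (Superposition adds no ambiguity).** *Under Assumptions 3.1 and 3.2, the following holds for almost every $(W,f)\in(\mathbb S^{d-1})^K\times\mathbb R^H$. Let $H'$ be any admissible pattern, on $K'$ variables, with $p(H')\le p(H)$. Suppose a unit-column dictionary $W'$ and a core $f'\in\mathbb R^{H'}$ give the same form (1). Then $K'=K$, and*

$$W'=WA^\top,\qquad f=f'\circ A\tag{3}$$

*for some $A\in GL_K(\mathbb R)$ with at most $40\Delta^{3/2}\varepsilon^{-1/2}$ nonzero entries in each row.*

The observation reveals $f$ only on a $d$-dimensional subspace of $\mathbb R^K$, yet the second identity in (3) holds on all of $\mathbb R^K$. The competitor $(W',f')$ need not be generic. Taking $H'=H$ covers the case of a known pattern.

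The remaining ambiguity can often be read from the graph. Call $H$ *square-closed* if it contains $x_j^2x_k^2$ for every edge $jk$. For example, cover the features by possibly overlapping groups and take all monomials supported within a group. When the groups are the cliques of a graph, we call this its *clique pattern*. Say that feature $j$ is *dominated* if $N[j]\subseteq N[k]$ for some $k\ne j$.

**Theorem 3.5 (Fourth-cumulant identifiability under dependence).** *In Theorem 3.4, suppose that $H$ and $H'$ are square-closed.*

*(i) For every undominated feature $j$, one of $\pm w_j$ is a column of $W'$.*

*(ii) If no feature is dominated, then $p(H)=K(d-1)+|H|$, the pattern $H'$ is a relabeling of $H$, and $(W',f')$ is a signed permutation of $(W,f)$.*

The diagonal pattern is square-closed and has no dominated feature. Part (ii) thus extends the generic clause of Anonymous (2027, Theorem 3.9) to dependent features throughout the range (2).

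**Proposition 3.6 (Obstructions).**

*(i) Let $H$ be a clique pattern, and let $N[j]\subseteq N[k]$ with $w_j\ne\pm w_k$. For every $f\in\mathbb R^H$ and $t\in\mathbb R$, the direction of $w_j$ can be replaced by that of $w_j+tw_k$ without changing the pattern or the observation.*

*(ii) If $K(d-1)+|H|>D$, then almost every $(W,f)$ lies in a continuum of parameters with the same fourth cumulant. This includes every pattern with $K>D/d$.*

*(iii) Let $q^3\ge24(d+1)$, and let $K>D/(2d)$ be a multiple of $q^2$. Then (ii) applies to a clique pattern of width $2q-1$ with no dominated feature.*

The range (2) is therefore asymptotically optimal, and the graph criterion is exact for clique patterns. By (iii), the width exponent $1/10$ cannot be raised above $1/3$.

### 3.3 Finite-Sample Consequence

Let $\widehat F$ be the empirical fourth cumulant of $n$ independent observations. Fix a bound $\Lambda$ exceeding the absolute values of the coefficients of $f$. For each admissible square-closed pattern, compute a minimum-distance fit to $\widehat F$ with unit columns and core coefficients bounded by $\Lambda$. Among the fits with residual at most $n^{-1/4}$, return one whose pattern has the smallest $p$.

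**Corollary 3.7 (No dependence bias).** *In the setting of Theorem 3.5(ii), assume $\mathbb E\|h\|^8<\infty$. For almost every $(W,f)$, the selected pattern is a relabeling of $H$ with probability tending to one as $n\to\infty$. The aligned errors in the dictionary and the core are $O_P(n^{-1/2})$.*

### 3.4 Scope

The theorems concern generic dictionaries and cores that are generic within their pattern. They do not strengthen the deterministic Kruskal clause, and they do not exclude competitors of larger width or parameter count. For independent features, Chiantini et al. (2017) remains more precise, since it needs neither $\varepsilon$ nor large $d$. The constant $C_0$ is large and has not been optimized. Corollary 3.7 uses global optimization, and its constants depend on $(W,f)$.

## 4 WORKED EXAMPLES

**Correlated nonnegative features are identified.** Arrange $K\ge4$ features on a cycle. For each edge, let an independent, rarely active cause add nonnegative amounts to both endpoints. Neighboring features are positively correlated, and the features do not split into independent groups. The pattern has width three and no dominated feature. By section C, such sources fill an open set of cores. Theorem 3.5 generically identifies the directions and the cycle for $K\le(1-O(d^{-1/3}))D/d$.

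**A parent is identified while its children are not.** Take the clique pattern of a disjoint union of stars, each with at least two leaves. The centers are undominated, so their directions are generically identified. Each leaf is dominated, and its direction can absorb any multiple of its center's direction. This ambiguity resembles the feature absorption reported by Chanin et al. (2024).

## 5 CONCLUSION

Local dependence costs asymptotically none of the identifying capacity of the fourth cumulant. Generically, the only ambiguities are those of the square model, and for clique patterns the dependence graph determines which features they affect. The best width exponent lies between $1/10$ and $1/3$ and remains open.

## REFERENCES

A. Anandkumar, R. Ge, and M. Janzamin. Learning overcomplete latent variable models through tensor methods. *COLT*, 2015a.

A. Anandkumar, D. Hsu, M. Janzamin, and S. Kakade. When are overcomplete topic models identifiable? Uniqueness of tensor Tucker decompositions with structured sparsity. *JMLR*, 16, 2015b.

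Anonymous. Support-conditioned recovery and identifiability in neural feature superposition. Submitted to ICLR, 2027.

B. Barak, J. Kelner, and D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.

A. T. Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.

D. Chanin et al. A is for absorption: Studying feature splitting and absorption in sparse autoencoders. arXiv:2409.14507, 2024.

L. Chiantini and C. Ciliberto. Weakly defective varieties. *Trans. AMS*, 354, 2002.

L. Chiantini, G. Ottaviani, and N. Vannieuwenhoven. On generic identifiability of symmetric tensors of subgeneric rank. *Trans. AMS*, 369, 2017.

B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 264, 2006.

J. Draisma, S. Kuhnt, and P. Zwiernik. Groups acting on Gaussian graphical models. *Ann. Statist.*, 41, 2013.

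N. Elhage et al. Toy models of superposition. arXiv:2209.10652, 2022.

R. Hartshorne. *Algebraic Geometry*. Springer, 1977.

A. Massarenti and M. Mella. Bronowski's conjecture and the identifiability of projective varieties. *Duke Math. J.*, 173, 2024.

G. Mesters and P. Zwiernik. Non-independent components analysis. *Ann. Statist.*, 52, 2024.

Á. Ribot, A. Seigal, and P. Zwiernik. Beyond independent component analysis: Identifiability and algorithms. arXiv:2510.07525, 2025.

K. Wang and A. Seigal. Identifiability of overcomplete independent component analysis. *Bernoulli*, 32, 2026.

## A NOTATION AND KEY RELATIONS

We work over $\mathbb C$ unless stated otherwise. A property holds at a *general* point if it holds on a dense Zariski-open set. We use two standard facts.

- A constructible function with finitely many values on an irreducible variety is constant at general points.
- A dominant morphism from a smooth complex variety is a submersion over a dense smooth open subset of its target. This is generic smoothness (Hartshorne, 1977, Corollary III.10.7).

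Let $V$ be the $d$-dimensional space of linear forms in $u$, and let $S^rV$ be the space of forms of degree $r$. A product of subspaces means the span of the products of their elements. A dictionary corresponds to the forms $\ell_k=\langle w_k,u\rangle$. Dropping the normalization, define

$$\mathcal P_H=V^K\times\mathbb C^H,\qquad \Phi_H(\ell,f)=f(\ell_1,\dots,\ell_K)\in S^4V.$$

The closure $\mathcal X_H$ of the image of $\Phi_H$ is irreducible. At $\theta=(\ell,f)$, the image of the differential is

$$T(\theta)=\sum_{i=1}^K V\cdot(\partial_if)(\ell)+\operatorname{span}\{m(\ell):m\in H\}.\tag{A.1}$$

The *generators* of $T(\theta)$ are the forms $m(\ell)$ and the forms $v\,(\partial_if)(\ell)$, with $v$ in a fixed basis of $V$. The *scope* of $m(\ell)$ is the set of variables of $m$. The scope of $v\,(\partial_if)(\ell)$ is $N[i]$. A generator depends only on the $\ell_k$ in its scope. Let $T_{-S}(\theta)$ be the span of the generators whose scope avoids $S\subseteq[K]$.

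Set

$$s=\lfloor40\Delta^{3/2}\varepsilon^{-1/2}\rfloor,\qquad b=2d\Delta,\qquad M=13\Delta^2s.$$

In an admissible pattern, each variable divides at most $\Delta^3$ monomials. Each index therefore lies in the scope of at most $d\Delta+\Delta^3\le b$ generators, and

$$\dim T(\theta)\le Kd+K\Delta^3\le(1-\varepsilon/2)D.\tag{A.2}$$

For large $C_0$, Assumption 3.1 and $K\le D/d$ also give

$$\max\{s^2+1,\ 4M,\ 8(\Delta+13\Delta^4s)\}\le d,\qquad K\Delta^3(1+s^4)<D/560,\tag{A.3}$$

$$M^5\Delta\le520^5\Delta^{37/2}\varepsilon^{-5/2}\le520^5C_0^{-2}\,\varepsilon^2d^2.\tag{A.4}$$

The letters $C,C'$ denote absolute constants that do not depend on $C_0$.

## B LOGICAL DEPENDENCIES OF THE APPENDIX

Two general representations of a point of the same model variety have the same tangent space. Lemma D.1 then shows that each dictionary consists of sparse combinations of the other. This gives an invertible matrix $A$ with sparse rows. Lemmas D.2 and D.3 show that its columns are sparse too, because resampling one feature can change the tangent space only slightly. The quartic $f-f'\circ A$ is then sparse and local, and it vanishes at $\ell$. Lemma D.4 forces it to be zero. Applying this with $H'=H$ computes $\dim\mathcal X_H$, which allows different patterns to be compared.

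## C ADMISSIBLE SOURCE FAMILIES

**Every real core occurs.** Write $f=\sum_a\lambda_a\langle v_a,x\rangle^4$ with real $\lambda_a$ and $v_a$. Take independent bounded variables $\eta_a$ with fourth cumulants $\lambda_a$. Then $\phi=\sum_a\eta_av_a$ has core $f$.

**Overlapping groups.** Let $\phi=\sum_J\psi_J$, where the vectors $\psi_J$ are independent and $\psi_J$ is supported on the group $J$. The core is the sum of the cores of the $\psi_J$. It therefore lies in the span of the square-closed pattern of monomials supported within groups.

Nonnegative, rarely active sources already fill an open subset of this span. For each $J$, choose nonnegative vectors $v_a$ supported on $J$ whose fourth powers span the quartics on $J$. Set $\psi_J=\sum_a\eta_av_a$, where the $\eta_a$ are independent positive multiples of Bernoulli variables with small success probability. Their fourth cumulants take all positive values as the multiples vary.

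## D AUXILIARY GEOMETRIC AND STATISTICAL LEMMAS

Throughout this section $H$ is admissible.

**Lemma D.1 (Tangent fourth powers are sparse).** *For general $\theta=(\ell,f)$, every $y\in V$ with $y^4\in T(\theta)$ lies in the span of at most $s$ of the $\ell_k$.*

*Proof.* Let $\Omega\subseteq\mathcal P_H$ be the open set on which $\dim T$ is maximal and any $d$ or fewer of the $\ell_k$ are independent. The set

$$Z=\{(\theta,y)\in\Omega\times V:y^4\in T(\theta)\}$$

is closed and $GL(V)$-invariant. Its irreducible components are invariant because $GL(V)$ is connected. A general $\theta$ avoids the projections of the components that do not dominate $\Omega$. The desired conclusion is a closed condition on $Z$. It therefore suffices to prove it at a general point $(\theta,y)$ of a dominating component $Z_0$. At such a point $Z_0$ is smooth and $Z_0\to\Omega$ is a submersion.

Let $Y_0\subseteq V$ consist of those $v$ for which $(0,v)$ is tangent to $Z_0$. A variation of $\ell_k$ alone lifts to a tangent vector of $Z_0$, whose $y$-component is determined modulo $Y_0$. This defines linear maps $J_k:V\to V/Y_0$. Invariance gives

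$$\sum_kJ_k(\Gamma\ell_k)=\Gamma y \bmod Y_0\qquad\text{for all }\Gamma\in\operatorname{End}(V).\tag{D.1}$$

Put $r=\lfloor d\sqrt\varepsilon/(20\Delta^{3/2})\rfloor$, so that $r\ge\Delta$ and $\lfloor d/r\rfloor\le s$. Choose subspaces $E_k\subseteq V$ of dimension at most $r$ such that $\sum_kJ_k$ is injective on the external direct sum $\bigoplus_kE_k$. Make their total dimension as large as possible. This total is at most $d$, so $S=\{k:\dim E_k=r\}$ has at most $s$ elements. By maximality,

$$J_k(V)\subseteq I:=\sum_jJ_j(E_j)\qquad(k\notin S).$$

Suppose that $y\notin\operatorname{span}\{\ell_k:k\in S\}$. Then $\Gamma$ can kill these $\ell_k$ while sending $y$ to any vector, and (D.1) gives $I=V/Y_0$. Restrict $Z_0$ to the parameters with core $f$ and $\tilde\ell_k\in\ell_k+E_k$. Near $(\theta,y)$ this is a manifold, and its projection to $V$ is a submersion. Its $y$-coordinates fill an open subset of $V$, so their fourth powers span $S^4V$. Hence the spaces $T(\tilde\ell,f)$ together span $S^4V$.

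We now bound this span. Set

$$\rho_i=\sum_{k\in N[i]}\dim E_k,\qquad L_i=\sum_{k\in N[i]}(\mathbb C\ell_k+E_k).$$

Then $\rho_i\le\Delta r$, $\sum_i\rho_i\le\Delta d$, and $\dim L_i\le\Delta+\rho_i$. Every generator has its scope inside some $N[i]$. It is unchanged if $\rho_i=0$, and otherwise it lies in $V\cdot S^3L_i$. Thus all the spaces $T(\tilde\ell,f)$ lie in $T(\theta)+\sum_{\rho_i\ge1}V\cdot S^3L_i$. The last sum has dimension at most

$$d\sum_{\rho_i\ge1}(4\Delta^3+4\rho_i^3)\le4d^2\Delta^4+4d^2\Delta^3r^2\le8d^2\Delta^3r^2\le\frac{\varepsilon d^4}{50}<\frac{\varepsilon D}{2}.$$

By (A.2), the span has dimension less than $D$. This is a contradiction. □

**Lemma D.2 (Distant generators nearly avoid a local space).** *Let $S\subseteq[K]$ with $|S|\le M$. For general $(\theta,z_1,\dots,z_M)\in\mathcal P_H\times V^M$, the space $L=\operatorname{span}(\{\ell_k\}_{k\in S},z_1,\dots,z_M)$ satisfies*

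$$\dim\big(T_{-S}(\theta)\cap V\cdot S^3L\big)\le bM.$$

*Proof.* Fix $f$ and the vectors spanning $L$. Put $B=V\cdot S^3L$, so that $\dim B\le8dM^3$. Draw the $\ell_k$ with $k\notin S$ as independent standard complex Gaussian vectors. By Fubini's theorem, it suffices to bound the expected dimension of the intersection by $bM$.

Identify $S^4V$ with the symmetric subspace of $V^{\otimes4}$. Let $P$ be the orthogonal projection onto the orthogonal complement of $T_{-S}$ within $S^4V$. Its law is invariant under $U(d)$. By Schur's lemma and (A.2), $\mathbb EP$ acts on $S^4V$ as a scalar $\rho\ge\varepsilon/2$. Put $X=P-\mathbb EP$. A unit vector $v\in T_{-S}$ has $\langle v,Xv\rangle=-\rho$. With $P_B$ the orthogonal projection onto $B$, it follows that

$$\rho^2\dim(T_{-S}\cap B)\le\|P_BXP_B\|_F^2.\tag{D.2}$$

For $0\le t\le4$, let $X_t$ be the partial trace of $X$ that retains $t$ tensor factors. Resampling one $\ell_k$ changes at most $b$ generators, so it changes $P$ by at most $2b$ in trace norm. Partial trace does not increase the trace norm, and the trace norm dominates the Frobenius norm. The Efron–Stein inequality, summed over matrix entries, gives

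$$\mathbb E\|X_t\|_F^2\le2Kb^2.\tag{D.3}$$

We next use the standard unitary averaging argument (Collins and Śniady, 2006). The operator $\mathbb E(X\otimes X)$ commutes with $U(d)$ on $V^{\otimes8}$. By Schur–Weyl duality it equals $\sum_{\sigma\in\mathfrak S_8}c_\sigma\sigma$. The Gram matrix $\operatorname{tr}(\tau^{-1}\sigma)$ has diagonal entries $d^8$ and other entries at most $d^7$. For $d\ge2\cdot8!$, diagonal dominance gives

$$\max_\sigma|c_\sigma|\le2d^{-8}\max_\tau\big|\mathbb E\operatorname{tr}(\tau(X\otimes X))\big|.$$

The operator $X$ is unchanged by left or right multiplication by a permutation of its four factors. The trace therefore depends only on the double coset of $\tau$ under $\mathfrak S_4\times\mathfrak S_4$. Each double coset contains a permutation that swaps $t$ factors of the first group with $t$ factors of the second and fixes the rest. For that permutation the trace is $\|X_t\|_F^2$. By (D.3),

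$$\|\mathbb E(X\otimes X)\|_{\rm op}\le CKb^2d^{-8}.$$

For unit vectors $v,v'$ we have $|\langle v,Xv'\rangle|^2=\langle v\otimes v',(X\otimes X)(v'\otimes v)\rangle$. Sum over pairs from an orthonormal basis of $B$, and use (D.2) and $K\le d^3$:

$$\mathbb E\dim(T_{-S}\cap B)\le\frac{4C(\dim B)^2Kb^2}{\varepsilon^2d^8}\le\frac{C'M^6\Delta^2}{\varepsilon^2d}.$$

By (A.4), this is at most $2d\Delta M=bM$ when $C_0$ is large. □

**Lemma D.3 (Nonvanishing derivatives).** *For general $f\in\mathbb C^H$, the quadric $\partial_\alpha\partial_if$ is nonzero whenever $\alpha\in\mathbb C^K$ has $\alpha_i\ne0$. Here $\partial_\alpha=\sum_k\alpha_k\partial_k$.*

*Proof.* Write $\partial_if=4cx_i^3+g$, where $c$ is the coefficient of $x_i^4$ and $g$ does not involve $c$. Suppose $\partial_\alpha\partial_if=0$, and normalize $\alpha_i=1$. The cubic $\partial_if$ is invariant under translation by $\alpha$, so it and its gradient vanish at $\alpha$. Thus $-4c$ is a critical value of $g$ restricted to $\{x_i=1\}$. A polynomial has finitely many critical values. For each choice of the other coefficients, only finitely many $c$ are therefore exceptional. The exceptional set is constructible, so it lies in a proper subvariety. □

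**Lemma D.4 (Local monomials stay independent).** *Let $\mathcal M$ be a set of fewer than $D/560$ quartic monomials, in which each variable occurs together with at most $d/8$ variables. For general $\ell$, the forms $m(\ell)$ with $m\in\mathcal M$ are linearly independent.*

*Proof.* Otherwise, for some $m_0\in\mathcal M$, the form $m_0(\ell)$ lies in the span of the others for general $\ell$. Let $S$ be the set of variables of $m_0$, so that $|S|\le4$. Fix general $\ell_k$ for $k\notin S$. Let $L$ be the span of those among them whose variable occurs together with a variable of $S$. The quotient $\bar V=V/L$ has dimension at least $d/2$, so $\dim S^4\bar V\ge D/16$.

Let $U\subseteq S^4\bar V$ be spanned by the images of the monomials of $\mathcal M$ that avoid $S$. Monomials with variables both inside and outside $S$ vanish in the quotient. For general $(\ell_k)_{k\in S}$, their images are independent and span a subspace $Y\subseteq\bar V$. The relation involving $m_0$ then gives a nonzero element of $U\cap S^4Y$. Hence $\operatorname{tr}(P_UP_{S^4Y})\ge1$ for almost every subspace $Y$ of dimension $|S|$.

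For Haar-distributed $Y$, however, Schur's lemma gives

$$\mathbb E\operatorname{tr}(P_UP_{S^4Y})=\frac{\dim U\cdot\dim S^4Y}{\dim S^4\bar V}\le\frac{35\cdot16\,|\mathcal M|}{D}<1.$$

This is a contradiction. □

## E IDENTIFIABILITY PROOFS

### E.1 Patterns with the Same Model Variety

**Proposition E.1.** *Let $H,H'$ be admissible, with $\mathcal X_H=\mathcal X_{H'}$. Then $K'=K$. For general $\theta=(\ell,f)$, every $\theta'=(y,f')\in\mathcal P_{H'}$ with $f'(y)=f(\ell)$ satisfies*

$$y=A\ell,\qquad f=f'\circ A$$

*for an invertible matrix $A$ with at most $s$ nonzero entries in each row.*

*Proof.* **A common tangent space.** Choose a dense smooth open set $\mathcal X^\circ\subseteq\mathcal X_H$ over which both $\Phi_H$ and $\Phi_{H'}$ are surjective submersions. Then

$$R=\{(\theta,\theta'):\Phi_H(\theta)=\Phi_{H'}(\theta')\in\mathcal X^\circ\}$$

is a manifold. Its two projections are submersions, and hence open maps. On $R$ we have $T(\theta)=T(\theta')$, since both equal the tangent space of $\mathcal X^\circ$.

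In each parameter space, impose the following finitely many general conditions:

- Any $d$ or fewer dictionary vectors are independent, and every coefficient of the core is nonzero.
- The conclusions of Lemmas D.1 and D.3 hold.
- For every eligible $S$, the conclusion of Lemma D.2 holds for general $(z_1,\dots,z_M)$.
- For every eligible $\mathcal M$, the conclusion of Lemma D.4 holds.

Because the projections are open, both parameters satisfy these conditions on a dense Zariski-open subset $R_1\subseteq R$.

**Sparse rows.** On $R_1$ we have $y_i^4\in T(\theta')=T(\theta)$, and likewise $\ell_k^4\in T(\theta')$. Lemma D.1 gives $y=A\ell$ and $\ell=A'y$, with at most $s$ nonzero entries in each row of $A$ and $A'$. These matrices are unique because $2s\le d$. Each row of $A'A-I$ is a relation among at most $s^2+1\le d$ of the $\ell_k$, so $A'A=I$. Similarly $AA'=I$. Thus $K'=K$.

The support of $A$ is a constructible function on $R_1$. It is therefore locally constant on a dense open subset $R_2$. Fix $(\theta,\theta')\in R_2$.

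**Sparse columns.** We claim that each column of $A$ has fewer than $13\Delta^3$ nonzero entries. Suppose column $j$ has at least that many. Write $N'[i]$ for neighborhoods in $H'$. Each $N'[i]$ meets $N'[i']$ for at most $\Delta^2$ indices $i'$. We can therefore choose greedily a set $I$ of $13\Delta$ indices with $A_{ij}\ne0$ and pairwise disjoint $N'[i]$. Let $S$ be the union of the supports of the rows of $A$ indexed by $\bigcup_{i\in I}N'[i]$. Then $j\in S$ and $|S|\le13\Delta^2s=M$.

Choose general $z_1,\dots,z_M$ close to $\ell_j$. Let $\theta_\nu$ be $\theta$ with $\ell_j$ replaced by $z_\nu$. The projection from $R_2$ is open, so there are points $(\theta_\nu,\theta'_\nu)\in R_2$ whose matrices $A_\nu$ have the same support as $A$. Write $\theta'_\nu=(y_\nu,f'_\nu)$. Let $L$ be the space with basis $\{\ell_k\}_{k\in S},z_1,\dots,z_M$. Its dimension is at most $2M\le d/2$. Put

$$T^+=\sum_{\nu=1}^MT(\theta_\nu)=\sum_{\nu=1}^MT(\theta'_\nu).$$

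We estimate $\dim(T^+\cap V\cdot S^3L)$ in two ways.

In the first sum, generators whose scope avoids $j$ do not depend on $\nu$. Hence $T^+$ is spanned by $T_{-S}(\theta)$ and at most $b|S|+bM\le2bM$ further forms. Lemma D.2 gives

$$\dim(T^+\cap V\cdot S^3L)\le3bM=6d\Delta M.\tag{E.1}$$

The second sum contains $V\cdot g_{i\nu}$, where

$$g_{i\nu}=(\partial_if'_\nu)(y_\nu)\in S^3L\qquad(i\in I,\ 1\le\nu\le M).$$

These $13\Delta M$ cubics are linearly independent. To see this, regard a relation among them as a polynomial in the chosen basis of $L$, and differentiate with respect to $z_\nu$. Only the terms with index $\nu$ remain. If $\alpha$ is column $j$ of $A_\nu$, then

$$\partial g_{i\nu}/\partial z_\nu=(\partial_\alpha\partial_if'_\nu)(y_\nu).$$

The polynomial $\partial_\alpha\partial_if'_\nu$ is nonzero by Lemma D.3, since $\alpha_i\ne0$. It involves only the variables in $N'[i]$. These sets are disjoint, and the at most $13\Delta^2\le d$ corresponding entries of $y_\nu$ are independent. The resulting quadrics are therefore independent, and every coefficient of the relation vanishes.

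If $V_1$ is a complement of $L$, multiplication $V_1\otimes S^3L\to S^4V$ is injective. It follows that

$$\dim(T^+\cap V\cdot S^3L)\ge\frac d2\cdot13\Delta M.$$

This contradicts (E.1) and proves the claim.

**Equality of the cores.** Let $\mathcal M$ consist of $H$ and all monomials in the expansions of $m'(Ax)$ for $m'\in H'$. Then $|\mathcal M|\le K\Delta^3(1+s^4)$. A variable $x_j$ appears in $m'(Ax)$ only if $m'$ involves an index $i$ with $A_{ij}\ne0$. In that case all indices of $m'$ lie in $N'[i]$. Thus $x_j$ occurs together with at most $\Delta+13\Delta^4s$ variables in $\mathcal M$.

By (A.3), Lemma D.4 applies. The quartic $f-f'\circ A$ lies in the span of $\mathcal M$ and vanishes upon substituting $\ell$. Hence $f=f'\circ A$ on $R_2$.

**Arbitrary competitors.** Let $\theta$ satisfy the general conditions and have its image in $\mathcal X^\circ$. Let $\theta'$ be any parameter with the same image. Then $(\theta,\theta')\in R$ is a limit of points of $R_2$. Pass to a subsequence on which the support of $A$ is constant. The matrices converge, because any $s$ or fewer of the limiting $\ell_k$ are independent. Both identities pass to the limit. Finally, $A\alpha=0$ implies $\partial_\alpha f=0$, which forces $\alpha=0$ by Lemma D.3. The limit is therefore invertible. □

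### E.2 Proof of Theorem 3.4

*Proof.* We first show that every admissible pattern satisfies

$$\dim\mathcal X_H=p(H).\tag{E.2}$$

Take a general $(\ell,f)$. By Proposition E.1 with $H'=H$, the map $A\mapsto(A\ell,f\circ A^{-1})$ sends $\mathcal A(f)$ onto the fiber of $\Phi_H$ through $(\ell,f)$. Two matrices with the same image differ by a linear automorphism of $f$.

The linear map $\Gamma\mapsto\sum_k(\Gamma x)_k\partial_kf$ is injective for $f=\sum_kx_k^4$, and hence for general $f$. The automorphism group of $f$ therefore has zero Lie algebra and is finite. So the general fiber of $\Phi_H$ has dimension $\kappa(H)$. Since $\dim\mathcal P_H=Kd+|H|$, this proves (E.2).

There are finitely many admissible $H'$. Consider one with $p(H')\le p(H)$. If $\mathcal X_H\not\subseteq\mathcal X_{H'}$, a general parameter of $H$ has no competitor with pattern $H'$. Otherwise (E.2) and irreducibility give $\mathcal X_H=\mathcal X_{H'}$, and Proposition E.1 applies.

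The exceptional parameters lie in a proper subvariety of $\mathcal P_H$, whose real points have measure zero. The conclusion is unchanged when the $\ell_k$ are rescaled and the core is rescaled inversely. By Fubini's theorem, the exceptional set also has measure zero among unit-column parameters. When both dictionaries are real, $A$ is real, because each row expresses a real vector in terms of independent real vectors. The identity $y=A\ell$ is $W'=WA^\top$. □

### E.3 Proof of Theorem 3.5

*Proof.* As above, we may assume $\mathcal X_H=\mathcal X_{H'}$. Let

$$Q_H=\operatorname{span}\{x_jx_k:k\in N[j]\}.$$

The second partial derivatives of any $f\in\mathbb C^H$ lie in $Q_H$. They span it for the form $\sum_kx_k^4+\tau\sum_{jk}x_j^2x_k^2$, where the second sum runs over edges and $\tau\ne0$ is small. This form belongs to $\mathbb C^H$ because $H$ is square-closed. So the second partials of a general core span $Q_H$. Add this condition, for both patterns, to the definition of $R_1$.

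Work at a point of $R_2$, and set $\zeta=Ax$. The identity $f=f'\circ A$ gives

$$Q_H=\operatorname{span}\{\zeta_i\zeta_{i'}:i'\in N'[i]\}.\tag{E.3}$$

Following the idea of Draisma et al. (2013), consider the Lie algebra $\mathfrak a$ of linear derivations that preserve $Q_H$. It contains every $x_k\partial_k$, so it is spanned by the elementary derivations $x_k\partial_j$ that it contains. If $x_k\partial_j\in\mathfrak a$, applying it to $x_jx_i$ for $i\in N[j]$ shows that $N[j]\subseteq N[k]$. For undominated $j$, every element of $\mathfrak a$ therefore maps $x_j$ to a multiple of itself.

By (E.3), $\mathfrak a$ also contains every $\zeta_i\,\partial/\partial\zeta_i$. The common eigenvectors of these derivations among linear forms are the multiples of the $\zeta_i$. Hence $x_j$ is proportional to some $\zeta_i$, and $y_i\in\mathbb C\ell_j$. This relation passes to the limit as in Proposition E.1, so it holds for every competitor. Unit normalization proves (i).

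If no feature is dominated, the relation holds for all $j$. Since $A$ is invertible and has sparse rows, it is then a permutation matrix times a diagonal matrix. For real unit columns it is a signed permutation. On $R_2$ both cores have full support, so the patterns agree after relabeling. Taking $H'=H$ shows that the general fiber has dimension $K$. Thus $\kappa(H)=K$, which proves (ii). □

### E.4 Proof of Proposition 3.6

*Proof.* (i) Replace $w_j$ by $w_j+tw_k$ and $\phi_k$ by $\phi_k-t\phi_j$, and then normalize the new column. The observation is unchanged. Up to rescaling, the new core is obtained by substituting $x_j-tx_k$ for $x_j$. A clique containing $j$ lies in $N[j]\subseteq N[k]$, so it remains a clique when $k$ is added. The new core therefore lies in $\mathbb R^H$.

(ii) The parameter manifold has dimension $K(d-1)+|H|$ and maps analytically to a space of dimension $D$. The rank of this map is locally constant almost everywhere. The constant rank theorem gives fibers of positive dimension.

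(iii) Arrange the features in disjoint $q\times q$ arrays. Join two features when they share a row or a column of an array, and take the clique pattern. The width is $2q-1$, and no feature is dominated. The rows alone give

$$|H|\ge\frac Kq\binom{q+3}{4}\ge\frac{Kq^3}{24}\ge K(d+1).$$

Hence $K(d-1)+|H|\ge2Kd>D$. □

## F FINITE-SAMPLE FEATURE DISCOVERY

*Proof of Corollary 3.7.* We apply the separation and local inversion argument of Anonymous (2027, Theorem G.6) to the dependent model. Finite eighth moments give $\|\widehat F-F\|=O_P(n^{-1/2})$. The true pattern therefore passes the residual test with probability tending to one.

By Theorem 3.5(ii), a candidate pattern with $p(H')\le p(H)$ cannot represent $F$ unless it is a relabeling of $H$. Each such incorrect pattern has a compact parameter class, so its image has positive distance from $F$. There are finitely many of them, and all fail the test with probability tending to one.

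It remains to consider the fit $\widehat\theta$ with pattern $H$. Optimality gives

$$\|\Phi_H(\widehat\theta)-F\|\le2\|\widehat F-F\|.$$

Compactness and uniqueness imply that $\widehat\theta\to(W,f)$ in probability, after a signed permutation preserving $H$.

By (E.2) and Theorem 3.5(ii), the differential of $\Phi_H$ generically has rank $K(d-1)+|H|$. Its kernel consists exactly of the $K$ rescaling directions, which are transverse to the unit-column constraints. The normalized parameter map is thus an immersion at $(W,f)$ and has a locally Lipschitz inverse on its image. The aligned error is $O_P(n^{-1/2})$. □
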